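\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rt}{\mathrm{root}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\m{\mathbf{m}} \def\s{\mathbf{s}} \def\w{\mathbf{w}} \def\uu{\mathbf{u}}

\title{Minimax Convergence Rates of Lion-Type Optimizers\\ with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast an optimizer that moves by sign vectors, as Lion does, can reduce the Euclidean gradient norm under average smoothness. Let $d$ be the dimension, $n$ the number of nodes and $T$ the number of iterations. The signs may be chosen by any randomized rule, and each sample may be evaluated at two consecutive iterates, as in variance-reduced Lion. First, for a constant learning rate, no weight decay and $\log^2(nT)\lesssim d\le T^2$, we prove that the minimax rate is
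\[
\widetilde\Theta\left(\frac{d^{1/4}}{T^{1/2}}+\min\left\{\frac{d^{1/6}}{(nT)^{1/3}},\frac{1}{(nT)^{1/4}}\right\}\right).
\]
Thus variance reduction loses a factor $d^{1/6}$, and it brings no gain until about $d^2$ samples have been drawn. Next, we show that the same rate is optimal with Lion's weight decay once $nT\ge d^{7/2}$. The lower bounds allow identical data and an unlimited uplink, whereas the matching algorithm handles heterogeneous data with one bit per coordinate in each direction. Finally, the factor $d^{1/6}$ disappears if the second evaluation is made at the iterate from $\sqrt d$ steps earlier.
\end{abstract}

\section{Introduction}
Lion~\citep{chen2023} changes every coordinate of the model by the same amount, up to weight decay, so its update can be broadcast with one bit per coordinate. We study what this update rule costs for the problem
\begin{align}\label{problem}
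\min_{\x\in\R^d} f(\x)=\frac1n\sum_{j=1}^n f_j(\x),\qquad f_j(\x)=\E_{\xi\sim\mathcal D_j}[f_j(\x;\xi)],
\end{align}
where the $f_j$ are smooth and non-convex, and node $j$ can sample gradients $\nabla f_j(\x;\xi)$. The case $n=1$ is the centralized problem.

\citet{jiangzhang2025} add to Lion the STORM correction $\nabla f_j(\x_t;\xi)-\nabla f_j(\x_{t-1};\xi)$. In the $l_1$-norm, this improves their rate from $d^{1/2}(nT)^{-1/4}$ to $d^{1/2}(nT)^{-1/3}$. With one-bit messages in both directions, however, their best vanishing rate is $\mathcal O(d^{1/4}T^{-1/4})$ in the Euclidean norm.\footnote{The last two theorems of that paper display the $l_1$-norm, but their proofs bound the Euclidean norm, and we read them in this way.} Unrestricted methods reach $\mathcal O(T^{-1/2}+(nT)^{-1/3})$, with no dependence on $d$. It is natural to ask how much of this gap can be closed by better estimators, quantizers or aggregation rules.

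Earlier negative results for sign methods treat one algorithm at a time. We instead fix only Lion's update rule and the two points at which a sample is evaluated, and optimize over everything else. Much of the gap can be closed, and the one-bit uplink turns out to cost nothing. What remains is a conflict between sign updates and the STORM correction. A sign step has length $\eta\sqrt d$ even when only a few coordinates need to move, and the noise in the correction can be proportional to this full length. We show that no way of processing the gradients removes that noise.

Our contributions are the following.
\begin{itemize}
\item Without weight decay, we prove the lower bound $\widetilde\Omega(d^{1/4}T^{-1/2}+\min\{d^{1/6}(nT)^{-1/3},(nT)^{-1/4}\})$ for every Lion-type method. The hard oracles are bounded gradients of smooth sample functions.
\item With weight decay in the range used by \citet{jiangzhang2025}, we prove the same bound with $(nT)^{-2/7}$ in place of $(nT)^{-1/4}$. This is tight for $nT\ge d^{7/2}$.
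\item We attain the first bound, up to a factor $\log^{1/3}(nT)$, with one-bit communication in both directions. A correction with lag $\ell\le\sqrt d$ improves the term $d^{1/6}(nT)^{-1/3}$ by $\ell^{1/3}$, so consecutive iterates are provably a suboptimal place to evaluate it.
\end{itemize}

\section{Related work}
We discuss guarantees for Lion, lower bounds in stochastic optimization, and other sign-based methods.

\subsection{Guarantees for the Lion optimizer}
\citet{chen2024} interpret Lion as a method for box-constrained problems, and \citet{dong2024} prove an $l_1$ rate of $\mathcal O(d^{1/2}T^{-1/4})$. \citet{jiangzhang2025} remove a coercivity condition and introduce the variance-reduced and distributed versions on which our model is based. \citet{yu2026} treat heavy-tailed noise. These results bound the performance of particular algorithms from above.

\subsection{Variance reduction and lower bounds}
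Under average smoothness, SPIDER~\citep{fang2018} and STORM~\citep{cutkosky2019} converge at the dimension-free rate $T^{-1/3}$, which is optimal~\citep{arjevani2023}. A bound that grows with $d$ must therefore use the update rule.

Our objective borrows the idea of a chain of gated terms from \citet{carmon2020}, and we count the waiting time at each link as \citet{arjevani2023} do. Their chains use a new direction for each link, while our gates must fit into very few coordinates. Low-dimensional hard functions go back to \citet{vavasis1993} and \citet{bubeck2020}, and lower bounds in fixed dimension were recently obtained in \citet{fixed2026}. We do not claim low dimension as a contribution. We build our own function because we must control what the \emph{difference} of two gradients reveals. Its reuse of coordinates along a binary tree is modeled on the checkpointing of \citet{bennett1989}.

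\subsection{Sign-based methods}
For signSGD~\citep{bernstein2018} with variance reduction or momentum, \citet{jiang2024,jiang2025} obtain the Euclidean rate $\mathcal O(d^{1/4}T^{-1/4})$ with signs in both directions. The closest upper bound is due to \citet{jiang2026}. With unbiased compressors of relative variance $\omega$, they obtain $\mathcal O(\sqrt{1+\omega}\,(T^{-1/2}+(nT)^{-1/3}))$. For scaled signs, $1+\omega=d$. We reduce the two resulting factors $d^{1/2}$ to $d^{1/4}$ and $d^{1/6}$. Their bound is dimension-free when $\omega=\mathcal O(1)$, but the steps are then no longer sign vectors. Our lower bounds concern the shape of the step, and are not limits on general communication protocols.

On the negative side, \citet{jiang2026} give an error floor for majority voting. \citet{tao2026a,tao2026b} prove lower bounds for signSGD itself, and the latter work uses the fact that its iterates stay on a grid. We also use the grid in Theorem~\ref{thm:main}, but against arbitrary rules for choosing the signs.

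\section{Lower bounds for Lion-type optimizers}
This section gives the model, the lower bounds, and the objective behind them. We write $\Norm{\cdot}$ for the Euclidean or operator norm and $\log$ for the base-two logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Problem setup and assumptions}
We use the conditions under which \citet{jiangzhang2025} analyze their one-bit method with variance reduction. Each holds for all nodes $j$ and all points.

\begin{ass}[Average smoothness]\label{a1}
$\E_\xi\Norm{\nabla f_j(\x;\xi)-\nabla f_j(\x';\xi)}^2\le L^2\Norm{\x-\x'}^2$.
\end{ass}
\begin{ass}[Noise]\label{a2}
$\E_\xi\nabla f_j(\x;\xi)=\nabla f_j(\x)$ and $\E_\xi\Norm{\nabla f_j(\x;\xi)-\nabla f_j(\x)}^2\le\sigma^2$.
\end{ass}
\begin{ass}[Initial gap]\label{a3}
$f(\x_1)-\inf f\le\Delta_f$.
\end{ass}
\begin{ass}[Bounded gradients]\label{a4}
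$\Norm{\nabla f_j(\x;\xi)}_\infty\le G$.
\end{ass}

Rescaling the sample functions rescales all four constants together. Other fixed positive values therefore affect the rates only by constant factors, and we set $L=\sigma=\Delta_f=G=1$. An \emph{instance} is a problem~\eqref{problem} satisfying Assumptions~\ref{a1}--\ref{a4} with these values. Throughout, we assume
\begin{align}\label{range}
100\log^2(2nT)\le d\le T^2,
\end{align}
and we measure performance by $\Err=\frac1T\sum_{t=1}^T\E\Norm{\nabla f(\x_t)}$.

\begin{defi}\label{def}
A \emph{Lion-type method} fixes $\eta>0$, $0\le\lambda\le\frac1{2\eta T}$ and $\x_1$ with $\Norm{\x_1}_\infty\le\eta$, which may depend on $(d,n,T)$. In round $1$, each node evaluates up to $T$ independent sample gradients at $\x_1$. In round $t\ge2$, node $j$ draws an independent sample $\xi_t^j$ and evaluates $\nabla f_j(\x_t;\xi_t^j)$ and $\nabla f_j(\x_{t-1};\xi_t^j)$. Every round ends with
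\[
\x_{t+1}=\x_t-\eta(\s_t+\lambda\x_t),\qquad \s_t\in\{-1,1\}^d,
\]
where $\s_t$ is any measurable function of a random seed and of all gradients evaluated so far on all nodes.
\end{defi}
\noindent\textbf{Remark:} All the algorithms of \citet{jiangzhang2025} have this form, with ties in the sign resolved to $\pm1$, as a one-bit broadcast requires. As in their Lemma~1, induction gives $\Norm{\x_t}_\infty\le\eta t$. Hence $\lambda\Norm{\x_t}_\infty\le1/2$ for $t\le T$, and
\begin{align}\label{step}
\eta/2\le\left|[\x_{t+1}-\x_t]_i\right|\le3\eta/2\qquad\text{for every coordinate } i.
\end{align}

\subsection{Lower bounds without and with weight decay}
We start with an elementary bound that does not involve noise.

\begin{theorem}\label{thm:det}
For every Lion-type method, some instance with exact gradients has $\Err\ge c\,d^{1/4}T^{-1/2}$.
\end{theorem}

The next two theorems are our main results.

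\begin{theorem}\label{thm:main}
For every Lion-type method with $\lambda=0$, some instance with identical nodes has
\[
\Err\ge c\min\left\{\frac{d^{1/6}}{(nT\log(2nT))^{1/3}},\ \frac1{(nT)^{1/4}}\right\}.
\]
\end{theorem}
\noindent\textbf{Remark:} Plain momentum already attains the term $(nT)^{-1/4}$, by Theorem~\ref{thm:upper} below. So for $nT\le d^2/\log^4(2nT)$, the second gradient evaluation improves the minimax error by at most a constant factor.

The proof of Theorem~\ref{thm:main} uses the fact that the iterates lie on a grid. Weight decay destroys the grid, but a different oracle still forces the factor $d^{1/6}$.

\begin{theorem}\label{thm:decay}
For every Lion-type method, some instance with identical nodes has
\[
\Err\ge c\min\left\{\frac{d^{1/6}}{(nT\log(2nT))^{1/3}},\ \frac1{(nT)^{2/7}}\right\}.
\]
\end{theorem}
\noindent\textbf{Remark:} The first term is the minimum whenever $nT\ge d^{7/2}$. For $\eta\le d^{-1/2}$, the proofs of both theorems bound even $\E\min_{t\le T}\Norm{\nabla f(\x_t)}$. In that range, the proof of Theorem~\ref{thm:decay} uses only~\eqref{step}, one step at a time. It therefore also covers steps that satisfy~\eqref{step} with adaptively chosen $\eta_t\le d^{-1/2}$.

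\subsection{The hard objective}
We first describe the idea. The objective hides a sequence of random vectors, which we call keys. Its gradient has norm of order at least $\epsilon$ until the last key is found. Finding one key opens a gate of width $1/\mu$, behind which the gradient points toward the next key. A unit initial gap pays for about $\mu/\epsilon$ keys.

If the gates occupy only $K$ coordinates, a sign step changes the informative part of the gradient by about $\epsilon\mu\eta\sqrt K$. The noise in the gradient difference can be $\eta\sqrt d$. For $\mu\le\sqrt{d/K}$, the difference thus has signal-to-noise ratio at most $\epsilon$, the same as a single gradient. Each key then costs $\epsilon^{-2}$ samples, and $nT\gtrsim\mu\epsilon^{-3}$. We now construct such an objective with $K$ polylogarithmic.

\paragraph{Variables and keys.}
Fix integers $J\ge0$ and $k,m\ge1$, and a real number $Z\ge1$. Let $K=2k(J+1)$ and $D=K+m$. Write a point of $\R^D$ as $(\y,\z)$, where $\z\in\R^m$ and $\y$ consists of blocks $\y_{h,0},\y_{h,1}\in\R^k$ for $0\le h\le J$. Set
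\[
r_h=(3/2)^h,\qquad q_h=(9/5)^h,\qquad W_0=288,\qquad W_{h+1}=2(W_h+7q_h),
\]
so that $W_h\le C2^h$. Take the perfect binary tree with $2^J$ leaves, where leaves have height $0$. A vertex $v$ of height $h$ uses the block $\y_v=\y_{h,1}$ if it is a right child, and $\y_v=\y_{h,0}$ otherwise. It has a key $\uu_v\in\R^k$, and we put $\theta_v=\Norm{\y_v/r_h-\uu_v}$. Each leaf has a second key $\w_v\in\R^m$.

\paragraph{Profiles.}
Fix $C^\infty$ functions on $[0,\infty)$ as follows, with $a,b,p$ nonincreasing:
\begin{itemize}
\item $a=1$ on $[0,\frac16]$ and $a=0$ on $[\frac14,\infty)$; \ $b=1$ on $[0,\frac1{16}]$ and $b=0$ on $[\frac18,\infty)$;
\item $p=7$ near $0$, \ $p'=-1$ on $[\frac1{16},6]$, and $p=0$ on $[8,\infty)$;
\item $\phi(s)=s$ on $[0,5]$, \ $0\le\phi'\le1$, and $\phi$ is constant on $[6,\infty)$;
\item $\psi$ is convex, \ $\psi=0$ on $[0,2]$, and $\psi'=40$ on $[3,\infty)$.
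\end{itemize}
Let $\rho(\z)=Z\phi(\Norm{\z}/Z)\,\z/\Norm{\z}$, with $\rho(0)=0$. Then $\rho(\z)=\z$ for $\Norm{\z}\le5$, and $\Norm{\rho(\z)}\le\min\{\Norm{\z},6Z\}$. The Jacobian $\nabla\rho$ is symmetric, has norm at most $1$, and is $(C/Z)$-Lipschitz in operator norm.

\paragraph{The function.}
Write $a_v=a(\theta_v)$ and $b_v=b(\theta_v)$. For a leaf $v$, and for a vertex $v$ with left child $v'$ and right child $v''$, define respectively
\begin{align*}
I_v&=256+16\langle\w_v,\rho(\z)\rangle-8\phi(\Norm{\z})^2, & g_v&=b(\Norm{\z-\w_v}),\\
I_v&=R_{v'}+b_{v'}R_{v''}, & g_v&=b_{v''}.
\end{align*}
Here the reward of a vertex $v$ of height $h$ is
\begin{align}\label{reward}
R_v=a_vW_h+(1-a_v)I_v+\bigl(a_v+(1-a_v)g_v\bigr)\,q_h\,p(\theta_v).
\end{align}
The last term pulls $\y_v$ toward its key once the subtree of $v$ is finished. When $a_v=1$, the reward no longer depends on the lower blocks, so the next subtree can reuse them. Finally, let
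\[
F(\y,\z)=-R_{\rt}+\psi(\Norm{\z})+\sum_{h=0}^J\sum_{i=0}^1q_h\,\psi(\Norm{\y_{h,i}}/r_h).
\]

\begin{lem}\label{lem:geo}
If all keys have norm at most $2$, then:
\begin{enumerate}
\item[(i)] $F(0)-\inf F\le C2^J$;
\item[(ii)] $\Norm{\nabla F}\le C(Z+2^{J/2})$ and $\Norm{\nabla^2F}\le CZ$ everywhere;
\item[(iii)] $\Norm{\nabla F}\ge1/3$ wherever $\theta_{\rt}>1/16$.
\end{enumerate}
\end{lem}

The second lemma says how much noise in a gradient difference suffices to hide the keys.

\begin{lem}\label{lem:info}
Let $m\ge\max\{K,Z^2\}$ and $V>0$, and draw the keys independently, with $\uu_v\sim N(0,I/k)$ and $\w_v\sim N(0,I/m)$. A randomized algorithm adaptively queries at most $Q$ pairs $\x=(\y,\z)$, $\x'=(\y',\z')$, and receives $\nabla F(\x)+\zeta$ and $\nabla F(\x')+\zeta'$. Given the keys and the past, $(\zeta,\zeta')$ is centered Gaussian, with a law determined by the algorithm's seed and previous answers. Suppose that, whatever those answers are, $\zeta+\zeta'$ and $\zeta-\zeta'$ are independent and
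\begin{align}\label{cov}
\Cov(\zeta+\zeta')\succeq\frac Vm I,\qquad
\Cov(\zeta-\zeta')\succeq\frac Vm\left(\Norm{\y-\y'}^2+\frac{\Norm{\z-\z'}^2}{Z^2}\right)I.
\end{align}
There is an absolute constant $c_0>0$ such that, if $Q\le c_0V2^J$, the probability that some queried point has $\theta_{\rt}\le1/4$ is at most $18Q\,4^J2^{-k/2}$.
\end{lem}

\noindent\textbf{Remark:} It remains to realize~\eqref{cov} by gradients of sample functions. This is delicate because Hessians are symmetric: noise that reacts to the motion of all $d$ coordinates tends to spread over all of them. For Theorem~\ref{thm:main}, we concentrate it by means of a function that changes sign at every step on the grid. For Theorem~\ref{thm:decay}, we let it spread, take keys $\w_v$ of dimension $m\approx d$, and use a large $Z$ so that moving $\z$ reveals little. The loss of a factor $Z$ in smoothness is the source of the exponent $2/7$.

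\section{Communication-efficient optimizer with matching rates}
We now attain these rates with one bit per coordinate in each direction. Algorithm~\ref{alg} combines known tools. The server runs normalized momentum descent~\citep{cutkosky2020} on an auxiliary point $\tilde\x_t$, and the model follows that point by error feedback~\citep{seide2014,karimireddy2019}. The model is then within $\eta\sqrt d$ of $\tilde\x_t$, which moves by at most $\eta$ per round. A delay of $\sqrt d$ rounds is therefore harmless, and the nodes use this time to send their estimators bit by bit.

\begin{algorithm}[t]
\caption{One-bit tracking optimizer (v1: momentum, v2: variance reduction with lag $\ell$)}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\eta$, $\beta$, $\ell$. Set $\x_t=\tilde\x_t=0$ for $t\le1$. Split time into phases of $B=\lceil\sqrt d\,\rceil$ rounds.
\FOR{$t=1$ {\bfseries to} $T$}
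\FOR{each node $j$}
\STATE If $t=1$, set $\m_1^j=\nabla f_j(\x_1;\xi_1^j)$. Otherwise:
\STATE (v1) $\m_t^j=(1-\beta)\m_{t-1}^j+\beta\nabla f_j(\x_t;\xi_t^j)$
\STATE (v2) $\m_t^j=(1-\beta)\m_{t-1}^j+\beta\nabla f_j(\x_t;\xi_t^j)+\frac{1-\beta}{\ell}\bigl(\nabla f_j(\x_t;\xi_t^j)-\nabla f_j(\x_{t-\ell};\xi_t^j)\bigr)$
\STATE If a phase begins, encode each coordinate of $\m_t^j$ by the nearest midpoint of $2^B$ equal cells of $[-2T,2T]$.
\STATE Send the next bit of each of the $d$ current codewords.
\ENDFOR
\STATE Server: let $\hat\m_t$ be the mean of the vectors sent in the previous phase ($0$ in the first phase).
\STATE Server: set $\tilde\x_{t+1}=\tilde\x_t-\eta\hat\m_t/\Norm{\hat\m_t}$, with $0/0=0$.
\STATE Broadcast $\s_t=\sign(\x_t-\tilde\x_{t+1})$, with $\sign(0)=1$, and set $\x_{t+1}=\x_t-\eta\s_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every instance, Algorithm~\ref{alg} has the following guarantees.
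\begin{enumerate}
\item Version (v1) with $\beta=\min\{1,\sqrt{n/T}\}$ and $\eta=\min\{d^{-1/4}T^{-1/2},\sqrt{\beta/T}\}$ satisfies
\[
\Err\le C\left(\frac{d^{1/4}}{T^{1/2}}+\frac1{(nT)^{1/4}}\right).
\]
\item For an integer $1\le\ell\le\sqrt d$, version (v2) with $\eta=\min\{d^{-1/4}T^{-1/2},(\ell n)^{1/3}d^{-1/6}T^{-2/3}\}$ and $\beta=\eta\sqrt d/\ell$ satisfies
\[
\Err\le C\left(\frac{d^{1/4}}{T^{1/2}}+\frac{d^{1/6}}{(\ell nT)^{1/3}}\right).
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Remark:} Version (v1), and version (v2) with $\ell=1$, are Lion-type methods with $\lambda=0$. The better of the two matches Theorems~\ref{thm:det} and~\ref{thm:main} up to a factor $\mathcal O(\log^{1/3}(2nT))$ in the whole range~\eqref{range}. By Theorem~\ref{thm:decay}, weight decay cannot improve on it by more than this factor when $nT\ge d^{7/2}$.

\medskip\noindent\textbf{Remark:} With $\ell=\lfloor\sqrt d\rfloor$, the rate is $\mathcal O(d^{1/4}T^{-1/2}+(nT)^{-1/3})$. This version uses the same update rule, bits and number of gradient evaluations, although each node must store the last $\ell$ sign vectors. It leaves Definition~\ref{def} only through the position of the second evaluation. For $n=1$ and $T\ge d^{7/2}$, its worst-case error is smaller than that of every Lion-type method by a factor $\widetilde\Omega(d^{1/6})$.

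\section{Conclusion}
The Euclidean rate $d^{1/4}T^{-1/4}$ of one-bit Lion can be improved to $d^{1/4}T^{-1/2}+\min\{d^{1/6}(nT)^{-1/3},(nT)^{-1/4}\}$ without changing its update rule, its evaluation points or its bit budget. Up to a logarithmic factor, no further improvement is possible without weight decay, or with weight decay once $nT\ge d^{7/2}$. The factor $d^{1/6}$ is the price of correcting between consecutive iterates. One case remains open: with weight decay and $nT<d^{7/2}$, our lower bound on the stochastic term is only $\widetilde\Omega((nT)^{-2/7})$, and we do not know whether it can be attained.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
We give all nodes the same function and exact gradients. Both functions below satisfy Assumptions~\ref{a1}--\ref{a4}.

First take $f(\x)=(1+\Norm{\x-\x_1}^2)^{1/2}$, so that $\Norm{\nabla f(\x)}\ge\min\{1,\Norm{\x-\x_1}\}/\sqrt2$. By~\eqref{step}, one of any two consecutive iterates is at distance at least $\eta\sqrt d/4$ from $\x_1$. Hence
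\begin{align}\label{large}
\Err\ge c\min\{1,\eta\sqrt d\}.
\end{align}
Next take $f(\x)=\sin([\x-\x_1]_1/r)$ with $r=\max\{1,2\eta T\}$. By~\eqref{step}, $|[\x_t-\x_1]_1|\le r$ for all $t\le T$, so $\Err\ge\cos(1)/r$.

Use the first function if $\eta\ge d^{-1/4}T^{-1/2}$ and the second otherwise. Since $d^{1/4}T^{-1/2}\le1$, the theorem follows.

\section{Proof of Lemma~\ref{lem:geo}}
For a vertex $v$ of height $h\ge1$, the definitions of $a$ and $b$ give
\begin{align}\label{cases}
I_v=\begin{cases}
R_{v'}&\text{on }\{\theta_{v'}>1/8\},\\
W_{h-1}+q_{h-1}p(\theta_{v'})+b_{v'}R_{v''}&\text{on }\{\theta_{v'}<1/6\}.
\end{cases}
\end{align}
These two open sets cover $\R^D$. Near any point, the recursion therefore continues into only one child, with a coefficient in $[0,1]$. Note also that $R_v$ depends only on $\y_v$, on blocks of smaller height, and on $\z$, while $I_v$ and $g_v$ do not depend on $\y_v$.

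\paragraph{Part (i).}
Let $M=0$ if $\Norm{\z}\le4$, and $M=32+32\Norm{\rho(\z)}$ otherwise. Every leaf satisfies $-M\le I_v\le W_0+M$. Indeed, for $\Norm{\z}\le4$ we have $I_v=256+16\langle\w_v,\z\rangle-8\Norm{\z}^2\in[0,288]$, and otherwise we use $0\le\phi\le6$. By~\eqref{reward},~\eqref{cases} and induction on the height,
\begin{align}\label{values}
-M\le I_v\le W_h+M,\qquad -M\le R_v\le W_h+7q_h+M.
\end{align}
Thus $F(0)\le0$. Since $\psi(\Norm{\z})\ge40(\Norm{\z}-3)$ and $M\le32+32\Norm{\z}$, we also have $F\ge-C2^J$.

\paragraph{Part (ii).}
Let $\alpha_h$ and $\alpha_h'$ be the suprema of $\Norm{\nabla R_v}$ and $\Norm{\nabla^2R_v}$ over all points and all vertices of height $h$. By~\eqref{values}, $|I_v|,|R_v|\le C(2^h+Z)$. Each of $a_v$, $g_v$, $p(\theta_v)$, $b_{v'}$ and $p(\theta_{v'})$ is a fixed radial profile of one rescaled block. Its gradient has norm at most $C/r_h$, and its Hessian has norm at most $C/r_h^2$. For a leaf, the first two derivatives of $I_v$ are bounded by $C$, so $\alpha_0,\alpha_0'\le CZ$. The product rule in~\eqref{reward} and~\eqref{cases} gives
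\[
\alpha_h\le\alpha_{h-1}+\frac{C(2^h+Z)}{r_h},\qquad
\alpha_h'\le\alpha_{h-1}'+\frac{C\alpha_{h-1}}{r_h}+\frac{C(2^h+Z)}{r_h^2}.
\]
The first recursion yields $\alpha_h\le C((4/3)^h+Z)$. The increments in the second are then at most $C((8/9)^h+Z(2/3)^h)$, so $\alpha_h'\le CZ$. The sum of the $\psi$ terms has gradient norm at most $C(6/5)^J$. Its Hessian is block diagonal and has norm at most $C$, because $q_h\le r_h^2$. As $6/5<4/3<\sqrt2$, part (ii) follows.

\paragraph{Part (iii).}
Suppose first that $\Norm{\z}\ge4$. Then $g_v=0$ nearby for every leaf. By~\eqref{cases}, $\nabla_\z R_{\rt}=\gamma\nabla_\z I_v$ for some leaf $v$ and some $\gamma\in[0,1]$. The derivative of $I_v$ in the direction $\z/\Norm{\z}$ is at most $32$, so that of $F$ is at least $8$.

Suppose next that $\Norm{\y_{h,i}}\ge4r_h$ for some block. Every vertex using this block has $\theta_v\ge2$. Locally, the block thus enters $R_{\rt}$ only through the terms $p(\theta_v)$, which have nonnegative coefficients. Moving the block radially outward increases each $\theta_v$ and cannot increase $R_{\rt}$. The derivative of $F$ in that direction is at least $40q_h/r_h\ge40$.

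In the remaining case,~\eqref{values} holds with $M=0$ and all $\theta_v\le6$. By \emph{moving $v$}, we mean moving $\y_v$ straight toward $r_h\uu_v$ at speed $r_h/q_h=(5/6)^h$. Dots denote derivatives along a motion. If $\theta_v>1/16$, moving $v$ gives $\dot\theta_v=-1/q_h$, so $q_hp(\theta_v)$ increases at rate $1$, and $\dot a_v,\dot b_v\ge0$.

\emph{Claim.} If $\theta_v>1/16$, there is a motion with $\dot R_v\ge1$ that moves $v$, moves at most one vertex of each smaller height, and either fixes $\z$ or moves it at unit speed toward some key $\w_{\bar v}$.

We use induction on the height. For any such motion,~\eqref{reward} gives
\[
\dot R_v=\dot a_v\bigl(W_h-I_v+(1-g_v)q_hp(\theta_v)\bigr)+(1-a_v)\bigl(\dot I_v+\dot g_vq_hp(\theta_v)\bigr)+a_v+(1-a_v)g_v.
\]
The first term is nonnegative by~\eqref{values}. If $g_v=1$, it suffices to move $v$ alone. If $g_v<1$, it suffices to move the lower variables so that $\dot I_v\ge1$ and $\dot g_v\ge0$.

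For a leaf, $g_v<1$ implies $\Norm{\z-\w_v}>1/16$. Moving $\z$ toward $\w_v$ gives $\dot I_v=16\Norm{\z-\w_v}\ge1$ and $\dot g_v\ge0$. For any other vertex, we use~\eqref{cases} in three cases.
\begin{itemize}
\item If $\theta_{v'}>1/8$, take the motion for $v'$. Then $\dot I_v=\dot R_{v'}\ge1$ and $\dot g_v=0$.
\item If $1/16<\theta_{v'}\le1/8$, move $v'$ alone. Then $\dot I_v=1+\dot b_{v'}R_{v''}\ge1$ and $\dot g_v=0$.
\item If $\theta_{v'}\le1/16$, then $b_{v'}=1$, and $g_v<1$ implies $\theta_{v''}>1/16$. Take the motion for $v''$. Then $\dot I_v=\dot R_{v''}\ge1$ and $\dot g_v=\dot b_{v''}\ge0$.
\end{itemize}
This proves the claim.

Apply it to the root. No $\psi$ term increases, because $\psi'$ vanishes unless the rescaled block has norm above $2$, and each moving block heads toward a point of rescaled norm at most $2$. Thus $\dot F\le-1$. The squared speed is at most $1+\sum_{h\ge0}(5/6)^{2h}<9$, so $\Norm{\nabla F}\ge1/3$.

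\section{Proof of Lemma~\ref{lem:info}}
\paragraph{Ordering the keys.}
List the keys $\uu_v$ in post-order (left subtree, right subtree, vertex), and insert each $\w_v$ immediately before $\uu_v$. There are $P<3\cdot2^J$ keys, and the last is $\uu_{\rt}$. For the $i$-th key, let $\theta_i$ be $\theta_v$ if the key is $\uu_v$, and $\Norm{\z-\w_v}$ if it is $\w_v$. Put $\mathcal H_i=\{\theta_i\le1/4\}$.

Fix an index $i$ whose key is some $\w_v$. Let $F_i$ be obtained from $F$ by replacing $a(\theta_l)$ and $b(\theta_l)$ by $0$ for all $l\ge i$. Then $\nabla F=\nabla F_i$ outside the closed set $\bigcup_{l\ge i}\mathcal H_l$.

The function $F_i$ does not depend on any key $l>i$. If that key is $\uu_{\bar v}$, it can enter only through $p(\theta_{\bar v})$, whose coefficient vanishes because $a_{\bar v}$ and $g_{\bar v}=b(\theta_{l-1})$ have been replaced by $0$. If it is $\w_{\bar v}$, it can enter only through $I_{\bar v}$. In that case key $l-1$ belongs to the left sibling of $\bar v$ or of an ancestor of $\bar v$, so $I_{\bar v}$ is again multiplied by $b(\theta_{l-1})$.

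The dependence on $\w_v$ is affine:
\[
F_i=F_i^0-16\gamma(\y)\langle\w_v,\rho(\z)\rangle.
\]
Here $\gamma$ is the product of $b_{v'}$ over the left siblings $v'$ of $v$ and of its ancestors, and $F_i^0$ and $\gamma$ depend only on earlier keys. There is at most one factor of each height and $\sum_h1/r_h=3$, so $\Norm{\nabla\gamma},\Norm{\nabla^2\gamma}\le C$. We obtain
\[
\nabla F_i(\x)=\nabla F_i^0(\x)+A(\x)\w_v,\qquad
A(\x)=-16\begin{pmatrix}\nabla\gamma(\y)\rho(\z)^\top\\ \gamma(\y)\nabla\rho(\z)\end{pmatrix}.
\]
If $i>1$, then $\gamma$ contains the factor $b(\theta_{i-1})$, so $A=0$ outside $\mathcal H_{i-1}$.

In Frobenius norm, the upper block of $A$ is at most $CZ$, and it changes by at most $C(Z\Norm{\y-\y'}+\Norm{\z-\z'})$ between two points. The lower block is at most $C\sqrt m$, and it changes by at most $C\sqrt m(\Norm{\y-\y'}+\Norm{\z-\z'}/Z)$. Since $Z^2\le m$,
\begin{align}\label{frob}
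\Norm{A(\x)}_F^2\le Cm,\qquad
\Norm{A(\x)-A(\x')}_F^2\le Cm\left(\Norm{\y-\y'}^2+\frac{\Norm{\z-\z'}^2}{Z^2}\right).
\end{align}

\paragraph{What one query reveals.}
Consider an auxiliary run, with the same randomness, in which all answers use $F_i$ in place of $F$. Condition on the seed and on all keys except $\w_v$. Take the sum and the difference of the two answers to a query, subtract the known terms, and whiten the noise. If $\x=\x'$, the difference carries no information about $\w_v$, and we treat it as part of the seed. By~\eqref{cov} and~\eqref{frob}, the answer is equivalent to
\[
S\w_v+N(0,I),\qquad \Norm{S}_F^2\le C_1m^2/V,
\]
where $C_1$ is absolute and $S$ is determined by the previous answers. Moreover, $S=0$ if $i>1$ and neither point lies in $\mathcal H_{i-1}$. By Bayes' rule, the law of $\w_v$ given the first $t-1$ answers is Gaussian with precision matrix $mI+\sum_{t'<t}S_{t'}^\top S_{t'}$. Set $c_0=1/C_1$. If at most $c_0V$ of these matrices $S_{t'}$ are nonzero, the precision matrix has trace at most $2m^2$.

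A Gaussian vector in $\R^{\kappa}$ whose precision matrix has trace at most $2\kappa^2$ has density at most $(\kappa/\pi)^{\kappa/2}$, by the AM--GM inequality. A ball of radius $1/4$ has volume at most $(\pi e/(8\kappa))^{\kappa/2}$. Every such ball therefore has probability at most
\begin{align}\label{ball}
(e/8)^{\kappa/2}\le2^{-\kappa/2}.
\end{align}
This bound also applies to the prior of each key.

\paragraph{Waiting times.}
Let $\tau_0=1$. For $l\ge1$, let $\tau_l$ be the index of the first query with a point in $\bigcup_{l'\ge l}\mathcal H_{l'}$, or $\infty$ if there is none. These times are nondecreasing in $l$. For the index $i$ above, let
\[
E_i=\{\tau_i\le Q,\ \tau_i-\tau_{i-1}\le c_0V\}.
\]
The true and auxiliary runs make the same queries up to and including query $\tau_i$. So $E_i$ is the same event in both, and we bound its probability in the auxiliary run. On $E_i$, one of two things happens.
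\begin{itemize}
\item Some queried point lies in $\mathcal H_l$ with $l>i$. The auxiliary run is independent of key $l$. By~\eqref{ball}, this has probability at most $2^{-k/2}$ for each point and each $l$.
\item Some query has a point in $\mathcal H_i$, and at most $c_0V$ earlier queries have $S\ne0$. Here we use that $S=0$ before query $\tau_{i-1}$. Under our conditioning, both the point and the condition on earlier queries are determined by the previous answers. By~\eqref{ball}, this has probability at most $2^{-m/2}\le2^{-k/2}$ for each point.
\end{itemize}
There are at most $2Q$ points, so $\Pr(E_i)\le2QP2^{-k/2}$.

If $\tau_P\le Q$ and none of the $2^J$ events $E_i$ occurs, then $Q\ge\tau_P-\tau_0>c_0V2^J$, contrary to the hypothesis. Hence $\Pr(\tau_P\le Q)\le2QP^22^{-k/2}\le18Q4^J2^{-k/2}$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:decay}}
Let $Y=\eta\sqrt d$. If $Y>1$, both theorems follow from~\eqref{large}, so assume $Y\le1$. In the formulas below, positions are measured from $\x_1$. This translation does not affect~\eqref{step}.

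It suffices to satisfy Assumptions~\ref{a1}--\ref{a4} with an absolute constant $C$ in place of $1$. Indeed, a method run on the sample functions divided by $C$ is another Lion-type method, with the same $\eta,\lambda,\x_1$, run on the original ones.

\paragraph{Parameters.}
The method draws at most $Q=2nT\ge20$ samples. Let $\Gamma=\sqrt d/\log Q\ge10$, and choose
\begin{align*}
&\text{for Theorem~\ref{thm:main}:}&\mu&=\min\{\Gamma,Q^{1/4}\},& Z&=1,& m&=K;\\
&\text{for Theorem~\ref{thm:decay}:}&\mu&=\min\{\Gamma,Q^{1/7}\},& Z&=\mu,& m&=d-K.
\end{align*}
In both cases $K=2k(J+1)$, where
\[
k=\lceil20\log Q\rceil,\qquad J=\lfloor\log(\mu^{2/3}Q^{1/3})\rfloor.
\]
Put $\epsilon=c_1(\mu/Q)^{1/3}$, with an absolute constant $c_1\le1$ to be fixed. Each theorem asserts that $\Err\ge c\epsilon$.

We have $2^J\le\sqrt Q$ and, by~\eqref{range}, $K\le42\log^2Q\le d/2$. It follows in both cases that $m\ge\max\{K,Z^2\}$, $D\le\min\{d,2m\}$, and
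\begin{align}\label{params}
\epsilon\mu Z\le1,\qquad \epsilon2^J\le\mu,\qquad \epsilon2^{J/2}\le1,\qquad \mu^2(K+m/Z^2)\le84d.
\end{align}
Let $\bar\x$ denote the first $D$ coordinates of $\x$, and give every node the objective
\[
f(\x)=\frac\epsilon\mu F(\mu\bar\x).
\]
If all keys have norm at most $2$, Lemma~\ref{lem:geo} and~\eqref{params} bound its initial gap, gradient norm and Hessian norm by $C$.

\paragraph{The noise.}
Let $\xi=(\xi^0,\xi^1,\xi^2)\in(\R^D)^3$ have independent $N(0,1/D)$ entries, and define on $\R^D$
\[
\chi_\xi(\uu)=\sum_{i=1}^D\left(\xi_i^1\sin u_i+\xi_i^2\cos u_i\right).
\]
Then $\E\chi_\xi(\uu)^2=1$, $|\chi_\xi|\le\sqrt D\Norm{\xi}$, and $\Norm{\nabla\chi_\xi},\Norm{\nabla^2\chi_\xi}\le\Norm{\xi}$. Different coordinates of $\nabla\chi_\xi$ are independent, and
\begin{align}\label{kernel}
\E\bigl[\partial_i\chi_\xi(\uu)\,\partial_i\chi_\xi(\uu')\bigr]=\cos(u_i-u_i')/D.
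\end{align}

The sample functions are $f(\x;\xi)=f(\x)+\Phi_\xi(\x)$, where $\Phi_\xi$ is linear in $\xi$ and is specified below. In the actual instance, $\xi$ is replaced by $0$ whenever $\Norm{\xi}>4$. This keeps the noise centered and does not increase its second moments. For each theorem we verify two properties of the Gaussian version.
\begin{enumerate}
\item[(N1)] $\E\Norm{\nabla\Phi_\xi(\x)}^2\le C$, \ $\E\Norm{\nabla\Phi_\xi(\x)-\nabla\Phi_\xi(\x')}^2\le C\Norm{\x-\x'}^2$, \ and $\Norm{\nabla\Phi_\xi}_\infty\le C\Norm{\xi}$.
\item[(N2)] At two consecutive iterates, the noise vectors are supported on the first $D$ coordinates. Their sum and difference are independent, with covariances at least $(c/D)I$ and $(cY^2/D)I$. The statements about the support and the sum also hold for the pair $(\x_1,\x_1)$.
\end{enumerate}
By (N1), the actual instance satisfies Assumptions~\ref{a1}--\ref{a4} with absolute constants.

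\emph{Noise for Theorem~\ref{thm:main}.} Define
\[
\Pi(\x)=\frac1d\sum_{i=1}^d\cos\frac{\pi x_i}\eta,\qquad
\Phi_\xi(\x)=\langle\xi^0,\bar\x\rangle+Y^2\,\Pi(\x)\,\chi_\xi(\bar\x/Y).
\]
We have $|\Pi|\le1$, $\Norm{\nabla\Pi}\le\pi/Y$, $\Norm{\nabla^2\Pi}\le\pi^2/Y^2$, and $Y^2\Norm{\nabla\Pi}_\infty\le\pi\eta$. By the product rule, both $\Norm{\nabla\Phi_\xi(\x)}$ and $\Norm{\nabla^2\Phi_\xi(\x)}$ are at most $C(\Norm{\xi}+|\chi_\xi(\bar\x/Y)|)$, which has second moment at most $C$. This gives the first bound in (N1), and integration along a segment gives the second. The third follows from $\Norm{\nabla\Phi_\xi}_\infty\le(2+\pi\eta\sqrt D)\Norm{\xi}$ and $\eta\sqrt D\le1$.

Since $\lambda=0$, every coordinate of $\x_t/\eta$ is an integer with the parity of $t-1$, whichever signs were chosen. Therefore $\Pi(\x_t)=(-1)^{t-1}$ and $\nabla\Pi(\x_t)=0$. The noise at $\x_t$ is thus supported on the first $D$ coordinates, where it equals
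\[
\xi^0+(-1)^{t-1}Y\,\nabla\chi_\xi(\bar\x_t/Y).
\]
Different coordinates are independent. In each coordinate the two noise values are jointly Gaussian with equal variances, so their sum and difference are independent. The sum has variance at least $4/D$. By~\eqref{kernel}, the difference has variance $2Y^2(1+\cos d^{-1/2})/D\ge2Y^2/D$. This proves (N2).

\emph{Noise for Theorem~\ref{thm:decay}.} Now $D=d$, and we define $\Phi_\xi(\x)=d^{-1/2}\chi_\xi(\sqrt d\,\x)$. Then $\Norm{\nabla\Phi_\xi}\le\Norm{\xi}$, and~\eqref{kernel} gives
\[
\E\Norm{\nabla\Phi_\xi(\x)-\nabla\Phi_\xi(\x')}^2=\frac2d\sum_{i=1}^d(1-\cos\omega_i)\le\Norm{\x-\x'}^2,\qquad \omega_i=\sqrt d\,|x_i-x_i'|.
\]
This proves (N1). For consecutive iterates,~\eqref{step} gives $Y/2\le\omega_i\le3/2$. The sum and difference are independent as before. In coordinate $i$, their variances are $2(1+\cos\omega_i)/d\ge2/d$ and $2(1-\cos\omega_i)/d\ge Y^2/(6d)$. For the pair $(\x_1,\x_1)$ we have $\omega_i=0$. This proves (N2).

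\paragraph{Applying the lemmas.}
Draw the keys as in Lemma~\ref{lem:info}, and run the method with Gaussian samples. List its samples round by round. After division by $\epsilon$, a sample of round $t\ge2$ is a noisy query to $\nabla F$ at the pair $(\mu\bar\x_t,\mu\bar\x_{t-1})$. A sample of round $1$ is a query with two equal points. By~\eqref{step} and~\eqref{params}, every pair satisfies
\[
\Norm{\y-\y'}^2+\frac{\Norm{\z-\z'}^2}{Z^2}\le\frac94\mu^2\eta^2\left(K+\frac m{Z^2}\right)\le189Y^2.
\]
Together with (N2) and $D\le2m$, this gives~\eqref{cov} with $V=c_2/\epsilon^2$, where $c_2$ is absolute and does not depend on $c_1$. Since $2^J\ge\mu^{2/3}Q^{1/3}/2$, we have $c_0V2^J\ge c_0c_2Q/(2c_1^2)$. We fix $c_1$ so that this is at least $Q$.

By Lemma~\ref{lem:info}, some iterate has $\theta_{\rt}\le1/4$ with probability at most $18Q^{-8}$. The Chernoff bound $\Pr(\Norm{N(0,I_\kappa)}^2>4\kappa)\le2^{-\kappa}$ shows that some key has norm above $2$, or some sample has norm above $4$, with probability at most $(3\sqrt Q+Q)2^{-k}$. These probabilities sum to less than $1/2$. Outside these events, the Gaussian run coincides with the run on the actual instance.

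By averaging, there are fixed keys of norm at most $2$ for which, with probability at least $1/2$, all of $\x_1,\dots,\x_T$ have $\theta_{\rt}>1/4$. Lemma~\ref{lem:geo}(iii) then gives
\[
\Err\ge\E\min_{t\le T}\Norm{\nabla f(\x_t)}\ge\epsilon/6,
\]
which proves both theorems.

\section{Proof of Theorem~\ref{thm:upper}}
By Jensen's inequality, $f$ is $1$-smooth. Using $d\le T^2$, both parameter choices satisfy $\beta\le1$ and $1/T\le\eta\le d^{-1/4}T^{-1/2}$.

\paragraph{Communication errors.}
Assumption~\ref{a4} and induction give $\|\m_t^j\|_\infty\le2t$. By~\eqref{range}, $2^B\ge2T^2$. Encoding therefore changes each coordinate by at most $2T2^{-B}\le\eta$.

Next, $\Norm{\x_t-\tilde\x_t}_\infty\le\eta$ for all $t$. Indeed, if this holds at time $t$, each coordinate of $\x_t-\tilde\x_{t+1}$ lies in $[-2\eta,2\eta]$, and subtracting $\eta$ times its sign returns it to $[-\eta,\eta]$. Consequently,
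\begin{align}\label{drift}
\Norm{\x_t-\x_{t'}}\le\eta\left(|t-t'|+2\sqrt d\right).
\end{align}

\paragraph{Estimation error.}
Let $\bar\m_t=\frac1n\sum_j\m_t^j$. We show that
\begin{align}\label{track}
\E\Norm{\bar\m_t-\nabla f(\x_t)}\le(1-\beta)^{t-1}+\mathcal E,
\end{align}
where $\mathcal E=\sqrt{20\beta/n}+6\eta\sqrt d$ for (v2), and $\mathcal E$ has the additional term $\eta/\beta$ for (v1).

For (v1), $\bar\m_t$ is a convex combination of the node-averaged gradients of rounds $l\le t$. The weights are $\pi_1=(1-\beta)^{t-1}$ and $\pi_l=\beta(1-\beta)^{t-l}$ for $l\ge2$. They satisfy $\sum_l\pi_l^2\le\pi_1^2+\beta$ and $\sum_l\pi_l(t-l)\le1/\beta$. The noise terms are martingale differences with second moments at most $1/n$, so they contribute at most $\pi_1+\sqrt{\beta/n}$. By~\eqref{drift}, the change in the true gradient contributes at most $\eta/\beta+2\eta\sqrt d$.

For (v2), let $\mathbf h_t=\frac1\ell\sum_{l=0}^{\ell-1}\nabla f(\x_{t-l})$, so that $\mathbf h_t-\mathbf h_{t-1}=(\nabla f(\x_t)-\nabla f(\x_{t-\ell}))/\ell$. By~\eqref{drift}, both $\Norm{\x_t-\x_{t-\ell}}$ and $\Norm{\mathbf h_t-\nabla f(\x_t)}$ are at most $3\eta\sqrt d$. The error $\mathbf e_t=\bar\m_t-\mathbf h_t$ satisfies $\E\Norm{\mathbf e_1}\le1$ and
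\[
\mathbf e_t=(1-\beta)\mathbf e_{t-1}+\beta(\nabla f(\x_t)-\mathbf h_t)+\boldsymbol\nu_t.
\]
Here $\boldsymbol\nu_t$ is a martingale difference. By Assumptions~\ref{a1} and~\ref{a2} and independence across nodes,
\[
\E\Norm{\boldsymbol\nu_t}^2\le\frac2n\left(\beta^2+\frac{9\eta^2d}{\ell^2}\right)=\frac{20\beta^2}n.
\]
Unrolling gives $\E\Norm{\mathbf e_t}\le(1-\beta)^{t-1}+3\eta\sqrt d+\sqrt{20\beta/n}$, and~\eqref{track} follows.

\paragraph{Descent.}
For all vectors $\mathbf g,\m$, we have $\langle\mathbf g,\m/\Norm{\m}\rangle\ge\Norm{\mathbf g}-2\Norm{\m-\mathbf g}$, also when $\m=0$. Smoothness thus gives
\begin{align}\label{descent}
f(\tilde\x_{t+1})\le f(\tilde\x_t)-\eta\Norm{\nabla f(\tilde\x_t)}+2\eta\Norm{\hat\m_t-\nabla f(\tilde\x_t)}+\eta^2/2.
\end{align}
In the first phase, $\Norm{\hat\m_t-\nabla f(\tilde\x_t)}=\Norm{\nabla f(\x_1)}\le\sqrt2$, by smoothness and Assumption~\ref{a3}. Afterwards, let $t^\circ$ be the first round of the previous phase, so that $t-t^\circ\le4\sqrt d$. The bounds on the communication errors give
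\[
\Norm{\hat\m_t-\nabla f(\tilde\x_t)}\le\Norm{\bar\m_{t^\circ}-\nabla f(\x_{t^\circ})}+6\eta\sqrt d.
\]
Also, $\sum_{t>B}(1-\beta)^{t^\circ-1}\le B\sum_{l\ge0}(1-\beta)^{lB}\le B+1/\beta$. We sum~\eqref{descent}, apply~\eqref{track}, and use $\Norm{\nabla f(\x_t)}\le\Norm{\nabla f(\tilde\x_t)}+\eta\sqrt d$ to obtain
\[
\Err\le C\left(\frac1{\eta T}+\frac1{\beta T}+\frac{\sqrt d}T+\mathcal E\right).
\]
The terms $\sqrt d/T$ and $\eta\sqrt d$ are at most $d^{1/4}T^{-1/2}$.

For (v1), $\sqrt{\beta/n}\le(nT)^{-1/4}$. Both $\eta/\beta$ and $1/(\beta T)$ are at most $(\beta T)^{-1/2}\le T^{-1/2}+(nT)^{-1/4}$. Also $1/(\eta T)\le d^{1/4}T^{-1/2}+(\beta T)^{-1/2}$. This proves the first bound.

For (v2), $\sqrt{\beta/n}\le d^{1/6}(\ell nT)^{-1/3}$. Since $\beta\ge\eta$, we have $1/(\beta T)\le1/(\eta T)\le d^{1/4}T^{-1/2}+d^{1/6}(\ell nT)^{-1/3}$. This proves the second bound.
\end{document}
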